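# The storage cost of the multinomial bootstrap for sharded data streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the records of each statistical unit are scattered over a stream, Efron's multinomial bootstrap is thought to be out of reach, and Poisson weights are used instead. We ask what it would actually cost. Like the Poisson bootstrap, we use an ideal hash function to form a weight array with i.i.d. rows, and we store one weighted sum of the data and one total weight per column. Suppose that the number $N$ of units is known in advance to within a factor of two, and that $b$ replicates are wanted. If $b\ge(\log N)^\beta$ for a fixed $\beta>1$, then $O(b)$ columns reproduce the joint law of $b$ multinomial replicates to within $O(1/b)$ in total variation. This is only a constant factor more storage than the Poisson bootstrap uses. If $b\le(\log N)^\beta$ for a fixed $\beta<1$, the number of columns required has a sharp threshold at $\log N/\{2\log((\log N)/b)\}$. We also give procedures which need no advance knowledge of $N$, and which are exact unless they report failure.

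## 1. Introduction.

Chamandy, Muralidharan, Najmi and Naidu (2012) study uncertainty estimation for data that are *sharded*: a unit, such as a user, consists of many records which reach different machines at different times. Three features of the bootstrap of Efron (1979) seem to rule it out in this setting.

1. *Dependent weights.* The weights in a resample must add up to exactly $N$.
2. *Unknown population.* The list of units, and the exact value of $N$, are settled only when the stream ends.
3. *Local decisions.* Machines must treat all records of a unit alike without consulting each other.

Those authors conclude that multinomial sampling is impossible. They use independent Poisson weights seeded by a hash of the unit's ID, and argue that the two bootstraps agree to first order. The same substitution is made by Oza and Russell (2001) and Hanley and MacGibbon (2006). Palm and Nagler (2023) likewise state that Efron's bootstrap cannot be computed online. Exact alternatives either change the target to the Bayesian bootstrap (Lee and Clyde, 2004) or need a global index of the units (Zhang, 2025).

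The impossibility argument overlooks the fact that stored sums can be recombined after the pass. For instance, one could compute many Poisson replicates and retain those whose weights happen to total $N$. This is exact, but it needs about $\sqrt{2\pi N}$ stored sums per replicate, or nearly 80,000 when $N=10^9$. We ask how few will do.

### 1.1. Mathematical framing.

Unit $i$ has a fixed vector $\mathbf X_i\in\mathbb R^p$, the sum of its records. Write $\mathsf{Mult}(n)$ for the law of the tally of $n$ independent uniform draws from $\{1,\dots,N\}$. A multinomial replicate is a function of $\sum_iw_i\mathbf X_i$, where $w\sim\mathsf{Mult}(N)$.

We treat the hash as ideal, so that it gives each ID its own independent randomness. It assigns to unit $i$ a row $W_i\in\mathbb R^d$. The rows are i.i.d., given a seed shared by all machines, and form an $N\times d$ array $\mathbf W$. One pass yields $N$ and, for each column $c$, the *sum* and the *count*

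$$\sum_iW_{ic}\mathbf X_i,\qquad M_c=\sum_iW_{ic}.\tag{1}$$

The analyst then chooses a $d\times b$ matrix $A$ and forms $b$ replicates whose weight vectors are the columns of $\mathbf WA$. Linearity at this stage is no restriction: the sums in (1) determine $\sum_iw_i\mathbf X_i$ for all data sets only if $w$ lies in the column space of $\mathbf W$.

A *scheme* consists of a law for the rows and a rule for choosing $A$. Its *error* is the total variation distance between the law of $\mathbf WA$ and $\mathsf{Mult}(N)^{\otimes b}$. This bounds the error in the joint law of the replicates for every data set and every statistic. Our rules look only at $N$ and the counts. Our lower bounds allow the rule to see all of $\mathbf W$, and the row law to depend on $N$.

### 1.2. Costs and constraints.

The cost is the number $d$ of columns. The Poisson bootstrap has $d=b$.

The counts in (1) are also needed by the Poisson bootstrap, as the denominators of its resampled means. They are available if, say, each unit has exactly one marked record. Some assumption of this kind is necessary. Let two shards each hold $n$ IDs, with one unmarked record of value 1 per ID, and let them have at most one ID in common. If they have none, every resample total equals $2n$. If they have one, it differs from $2n$ with probability at least $1/2$. A few replicates therefore decide set disjointness, which requires $\Omega(n)$ bits of communication (Razborov, 1992).

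### 1.3. Looking ahead.

Section 2 assembles exact resamples from disjoint Poisson pieces, with no advance knowledge of $N$. Section 3 shows that small pieces can be reused almost undetectably. Section 4 contains the main result. It gives the optimal cost, with its constant when $b$ is below $\log N$ and up to a constant when $b$ is above, outside a window $b=(\log N)^{1+o(1)}$. Proofs are in the Appendix.

## 2. The layered bootstrap.

A *layer* of rate $\lambda$ is a column of i.i.d. $\mathsf{Pois}(\lambda)$ weights. Different layers are independent. Given all the counts, a layer with count $M$ is the tally of $M$ uniform draws, and all these draws are independent. Hence:

> If disjoint sets of layers are selected by looking only at the counts, and the counts in each set add up to $N$, then the sets form independent $\mathsf{Mult}(N)$ resamples.

We call the number of draws that a replicate still lacks its *deficit*.

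Building an exact conditioned sample from independent pieces is the theme of Arratia and DeSalvo (2016), whose mix-and-match method also pools pieces across samples. They minimize running time and may generate new pieces at will. Here all pieces must be fixed before the units are seen. Hashing at geometrically decreasing rates goes back to Flajolet and Martin (1985).

### 2.1. One replicate.

Take layers of rates $(2/3)^s$, $s\ge1$, and store those that are nonempty. A record updates at most two of them on average.

Also keep a *reserve* of $T$ single draws. Give each unit a hashed Poisson process of rate 1, and retain the $T$ earliest arrivals overall, each with the running total of its unit. This is a form of consistent sampling with replacement (Rivest, 2018). An arrival that is among the first $T$ overall is among the first $T$ on every shard containing its unit, so its total is complete after merging. The reserve is our only departure from the framework of Section 1.1.

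After the pass, visit the layers in order and take each one whose count does not exceed the current deficit. Fill the remaining deficit from the reserve, and report failure if it exceeds $T$.

**Proposition 1.** *For all $N,T\ge1$, this procedure fails with probability at most $8\cdot2^{-T/2}$. Given success, its weights are exactly $\mathsf{Mult}(N)$. The expected number of nonempty layers is at most $\log_{3/2}N+3$.*

For $N=10^9$ and $T=60$, it stores at most 115 sums on average and fails with probability below $10^{-8}$.

### 2.2. Many replicates.

Replicates can compete for a common pool of layers. Fix $q\ge8$ and $\lambda_0>0$. *Level* $t\ge0$ of the pool has $P_t$ layers, whose rates are drawn independently and uniformly from $[0,\lambda_0q^{-t}]$ using the shared seed. At each level, each replicate takes two layers whose counts reduce its deficit by a factor of about $q$. Lemma 5 gives the rule.

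**Proposition 2.** *Let $b\ge64$ and $N\ge10$, and take $q=\sqrt b$, $\lambda_0=2$ and $P_t=64b$.*

1. *The pool yields $b$ resamples except with probability at most $20\sqrt b\,(\log N)e^{-\sqrt b/5}$. Given success, they are exactly independent and $\mathsf{Mult}(N)$. The expected number of nonempty layers is at most $64b(3+2\log N/\log b)$.*
2. *For any $d$ layers, whatever their rates, the probability that $b$ disjoint sets of them each have total count $N$ is at most $(b+1)^d(2\pi N)^{-b/2}$.*

Thus order $b\log N/\log b$ layers suffice when $\log N\le b\le N$, and no method using disjoint sets of layers can do with a smaller order. To go further we must use some draws more than once.

## 3. Sharing layers.

Reusing a draw creates a coincidence that independent resamples need not have. But genuine resamples contain many chance coincidences, and a few extra ones are hard to detect. The next lemma quantifies this by the usual second moment comparison of a planted and a null model.

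**Lemma 3.** *Suppose that $b$ replicates, each of size $N$, are assembled from independent uniform draws according to a fixed pattern. Draw $e$ is used $k_{ej}$ times in replicate $j$. Suppose also that each replicate contains at least $N/2$ draws which are used only once in all. Then the total variation distance from $\mathsf{Mult}(N)^{\otimes b}$ is at most*

$$N^{-1/2}\sum_{e:\ \sum_jk_{ej}\ge2}\ \prod_{j=1}^b(2k_{ej}+2)^{k_{ej}/2}.\tag{2}$$

We give each replicate a private *main layer* of rate just below 1, which leaves a deficit slightly larger than $\sqrt N$. The deficit is then filled from smaller layers. By (2), a layer with $\sqrt Ne^{-u}$ draws can be reused in two ways.

1. *Across replicates.* It can serve on the order of $u$ replicates, so deeper levels of the pool can be thinner.
2. *Within a replicate.* It can be used up to $R$ times in every replicate if $bR\log R$ is small compared with $u$. It then supplies a digit in base about $R$, where before it supplied one bit.

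## 4. Comparison with the Poisson bootstrap.

Together these two kinds of reuse reach the limit for all schemes, whether or not they are built from layers.

**Theorem 4.** *Consider schemes as in Section 1.1. Let $N\to\infty$, with $b=b(N)\ge1$.*

1. *(Many replicates.) Fix $\beta>1$ and suppose $b\ge(\log N)^\beta$. There is a scheme with at most $C_\beta b$ columns and error $O(1/b)$. If also $b=o(\sqrt N)$, every scheme with fewer than $b$ columns has error tending to 1.*
2. *(Few replicates.) Fix $\beta<1$ and $\eta>0$, suppose $b\le(\log N)^\beta$, and put*
$$d^*=\frac{\log N}{2\log\{(\log N)/b\}}.$$
*There is a scheme with $(1+o(1))d^*$ columns and error tending to 0. Every scheme with at most $(1-\eta)d^*$ columns has error tending to 1.*

*The schemes constructed need in advance only a number $N_0$ with $N_0\le N\le2N_0$.*

A single replicate therefore costs $(\tfrac12+o(1))\log N/\log\log N$ columns. Any fixed number of replicates costs the same to first order, and $(\log N)^{1/2}$ replicates cost only twice as much. Once $b\ge(\log N)^\beta$ with $\beta>1$, the multinomial bootstrap costs a constant multiple of the Poisson bootstrap.

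The threshold $d^*$ balances the number of available choices against the chance that one of them hits its target, as in random number partitioning (Borgs, Chayes and Pittel, 2001). Each column offers roughly $(\log N)/b$ choices, and each combination has total weight $N$ with probability about $N^{-1/2}$.

## 5. Future work.

Theorem 4 leaves open the window $b=(\log N)^{1+o(1)}$. Its first part has a large constant, which we have not tuned, and we do not know whether $(1+o(1))b$ columns can suffice. We also do not know whether $O(b)$ columns suffice there when nothing is known about $N$. Finally, our lower bounds concern linear summaries with i.i.d. rows. It would be interesting to extend them to arbitrary one-pass algorithms.

## Appendix.

Throughout, $(x)_k=x(x-1)\cdots(x-k+1)$, and $C$ denotes a constant that may change from line to line.

The following lemma concerns the pool of Section 2.2. Put $\Delta_t=N\lambda_0q^{-t}$, assume $\Delta_0\ge20$, and let $t^*$ be the last level with $\Delta_t\ge20$.

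**Lemma 5.** *Let $c_t$ be positive integers with $c_tP_t\ge64b$. Outside an event of probability at most*

$$20q\sum_{t\le t^*}\exp\{-P_t/(320q)\},$$

*any $b$ integer deficits in $[0.5\Delta_0,0.9\Delta_0]$ can be filled exactly by a rule that looks only at the counts. Each replicate receives two distinct layers from each level $t\le t^*$, which together contain at most $\Delta_t$ draws. No layer of level $t$ serves more than $c_t$ replicates.*

**Proof of Lemma 5.** Fix a level, drop the subscript $t$, and write $\Delta'=\Delta/q$. Let $h=\lfloor\Delta'/10\rfloor$ if $t<t^*$, and $h=1$ if $t=t^*$. In both cases $\Delta/(20q)\le h\le\Delta/20$.

For $0\le i<\lfloor\Delta/h\rfloor$, let bin $i$ consist of the layers with counts in $\{ih,\dots,(i+1)h-1\}$. There are at most $20q$ bins. If $k+1\le\Delta$, then the count $M$ of a layer satisfies

$$\mathbb P\{M=k\}=\frac1\Delta\int_0^\Delta\frac{e^{-x}x^k}{k!}\,dx\ge\frac1{2\Delta},$$

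because the median of a gamma distribution is below its mean. The size of each bin is therefore binomial with mean at least $Ph/(2\Delta)\ge P/(40q)$. By Chernoff's bound, outside an event of probability $20q\,e^{-P/(320q)}$, every bin has at least $Ph/(4\Delta)$ layers.

Each bin can then be used at least $cPh/(4\Delta)\ge16bh/\Delta$ times. Serve the replicates one after another. Fewer than $2b$ uses precede any replicate's turn, so fewer than $\Delta/(8h)$ bins are exhausted.

Suppose inductively that the replicate has deficit $r\in[0.5\Delta,0.9\Delta]$. Put $\tau=r-\lceil3\Delta'/4\rceil$ if $t<t^*$, and $\tau=r$ if $t=t^*$. Let $u=\lfloor\tau/h\rfloor$. Since $\tau\ge3\Delta/8$, we have $u\ge\Delta/(4h)$. Also $(u+1)h\le r+h\le\Delta$, so bins $0,\dots,u$ exist.

The pairs of bins $\{i,u-i\}$ with $0\le i<u/2$ are disjoint, and there are at least $\Delta/(8h)$ of them. So in some pair neither bin is exhausted. Take an available layer from each of these two bins. Their total count lies in $[\tau-h+1,\tau+2h-2]$. If $t=t^*$, it equals $r$. Otherwise the new deficit lies in $[0.55\Delta',0.85\Delta']$, and the induction continues. □

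**Proof of Proposition 1.** The selection and the success event depend only on the counts. The reserve consists of independent uniform draws, independent of the layers. This gives exactness. The expected number of nonempty layers is at most $\sum_{s\ge1}\min\{1,N(2/3)^s\}\le\log_{3/2}N+3$.

If no layer is skipped, the final deficit is $N-\sum_sM_s$. The sum is $\mathsf{Pois}(2N)$, so Markov's inequality gives

$$\mathbb P\Big\{N-\sum_sM_s>T\Big\}\le2^{N-T}e^{-N}\le2^{-T}.$$

Otherwise let $s$ be the last layer skipped. The final deficit is then less than $D_s=M_s-\sum_{u>s}M_u$. With $x=N(2/3)^s$, the two terms of $D_s$ are independent $\mathsf{Pois}(x)$ and $\mathsf{Pois}(2x)$ variables. Hence

$$\mathbb P\{D_s>T\}\le2^{-T/2}\,\mathbb E\big[2^{D_s/2};\,M_s\ge1\big]=2^{-T/2}\big(e^{-(3-2\sqrt2)x}-e^{-(3-\sqrt2)x}\big).$$

The last factor is unimodal in $\log x$ and is at most 1. Comparing with its integral against $dx/x$, its sum over $s$ is at most

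$$1+\frac1{\log(3/2)}\log\frac{3-\sqrt2}{3-2\sqrt2}<7.$$

Adding the two cases proves the bound. □

**Proof of Proposition 2.** Apply Lemma 5 with $c_t=1$. Each initial deficit is $N=\Delta_0/2$, and $t^*+1\le\log N$. This gives the failure bound. The selected sets are disjoint, so the resamples are exact. The expected number of nonempty layers is at most $64b\sum_{t\ge0}\min\{1,Nq^{-t}\}\le64b(3+\log_qN)$.

For part 2, condition on the rates. There are $(b+1)^d$ ways to assign each layer to one replicate or to none. For a fixed assignment the $b$ totals are independent Poisson variables. Each equals $N$ with probability at most $e^{-N}N^N/N!\le(2\pi N)^{-1/2}$. □

**Proof of Lemma 3.** Let $Y_j\sim\mathsf{Mult}(n_j)$ be the tally of the draws that are used only once, and in replicate $j$, so that $N/2\le n_j\le N$. Consider one reused draw $I$, with multiplicities $k_j$. We compare the law $Q$ of $(Y_j+k_j\mathbf e_I)_{j\le b}$ with $Q_0=\bigotimes_j\mathsf{Mult}(n_j+k_j)$. From the multinomial probabilities,

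$$\frac{dQ}{dQ_0}(w)=\frac1N\sum_{i=1}^N\prod_jL_j(i),\qquad L_j(i)=\frac{N^{k_j}(w_{ij})_{k_j}}{(n_j+k_j)_{k_j}}.$$

Here $L_j(i)$ is the density of $Y_j+k_j\mathbf e_i$ with respect to $\mathsf{Mult}(n_j+k_j)$. Dropping $j$, it follows that

$$\mathbb E_{Q_0}[L(i)L(i')]=\frac{N^k}{(n+k)_k}\,\mathbb E\big(Y_{i'}+k\mathbb 1\{i=i'\}\big)_k .$$

Recall that $\mathbb E(Y_i)_l=(n)_l/N^l\le1$. If $i\ne i'$, the right side is $(n)_k/(n+k)_k\le1$. If $i=i'$, Vandermonde's identity gives

$$\mathbb E(Y_i+k)_k=\sum_{l=0}^k\binom kl(k)_{k-l}\,\mathbb E(Y_i)_l\le(k+1)^k,$$

so the right side is at most $(2k+2)^k$. By independence over $j$,

$$\chi^2(Q,Q_0)\le N^{-1}\prod_j(2k_j+2)^{k_j}.$$

The total variation distance is at most the square root of this quantity. It does not increase when the contributions of all the other draws, which are independent, are added to both sides.

Now treat the reused draws one at a time, replacing each use by a fresh independent draw. The end result has law $\mathsf{Mult}(N)^{\otimes b}$, and the triangle inequality gives (2). □

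**Proof of Theorem 4.** In both constructions we condition on the rates and counts. This fixes the pattern of use and leaves the draws independent and uniform. The error is thus at most the probability of failure plus the largest value of (2) on success. We take $N$ large throughout.

*1. (Construction for many replicates.)* Keep only the levels of the pool with $q^t\le N_0$. In both cases below these include all $t\le t^*$.

If $b>N_0^{1/4}$, use Proposition 2. At most nine levels are kept, and the failure probability is $O(1/b)$.

Suppose then that $b\le N_0^{1/4}$. Put $\lambda_0=b/\sqrt{N_0}$, so that $b\sqrt N\le\Delta_0\le2b\sqrt N$. Give each replicate a main layer of rate $1-0.7\lambda_0$. By Chebyshev's inequality, all deficits lie in $[0.5\Delta_0,0.9\Delta_0]$ except with probability $25/b$. Each main layer then has at least $N/2$ draws. Apply Lemma 5 with

$$\gamma=\frac{1-1/\beta}2,\qquad q=b^\gamma,\qquad t_0=\lceil3/\gamma\rceil,$$

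$$c_t=\max\{1,\lceil(t-t_0)\log q\rceil\},\qquad P_t=\lceil64b/c_t\rceil .$$

At most $1+\log N\le2b$ levels are kept. On each of them $c_t\le1+\log N\le2b^{1/\beta}$, so $P_t\ge32q^2$. The exceptional probability in Lemma 5 is therefore at most $40bq\,e^{-q/10}=O(1/b)$.

Since $\log N\le b$, the number of columns is at most

$$3b+64b(t_0+1)+\frac{64b}{\log q}\sum_{1\le m\le\log N}\frac1m=O(b/\gamma).$$

Levels $t\le t_0$ involve no reuse. At level $t=t_0+m$, at most $b\Delta_t$ draws are used. Each is used once by each of at most $c_t$ replicates, so its product in (2) is at most $2^{c_t}\le2q^{0.7m}$. Hence (2) is at most

$$4b^2q^{-t_0}\sum_{m\ge1}q^{-0.3m}=O(1/b).$$

*2. (Construction for few replicates.)* Put

$$\Lambda=\log N_0,\qquad\ell=\log\Lambda,\qquad R=\frac{\Lambda}{b\ell^5},\qquad\lambda_0=\frac{2\Lambda}{\sqrt{N_0}}.$$

Then $R\ge\Lambda^{(1-\beta)/2}$ and $\log R\sim\log(\Lambda/b)$. Give each replicate a main layer of rate $1-\lambda_0/2$. Add three further kinds of layer.

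- *Upper stages* $s=0,\dots,S$, where $S=\lceil\Lambda/\ell^3\rceil$. The rate is $\lambda_s=\lambda_0(2/3)^s$. Let $s_0=\lceil10\ell\rceil$ and $c_s=\max\{1,\lceil(s-s_0)/4\rceil\}$. Split the replicates into $\lceil b/c_s\rceil$ groups of size at most $c_s$, and give each group one layer.
- *Lower stages* $s=S+1,\dots,S'$. Each has one layer, common to all replicates. The rates $\lambda_s$ continue downward from $\lambda_S$ by factors of at most $R/2$, and reach $\lambda_{S'}=\ell^2/N_0$ in as few steps as possible.
- *Final layers.* There are $\lceil\ell\rceil$ of these, each of rate $1/N_0$.

The main, upper and final layers number $O(b\ell+\Lambda/\ell^3)=o(d^*)$. Since $\lambda_S/\lambda_{S'}\le\Lambda\sqrt{N_0}$, the lower stages number at most

$$1+\frac{\Lambda/2+\ell}{\log(R/2)}=(1+o(1))d^*.$$

Write $a_s=N\lambda_s$, so that $2\Lambda\sqrt N\le a_0\le3\Lambda\sqrt N$. The following three events have probability tending to 1.

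- All deficits left by the main layers lie in $[0,a_0]$. By Chebyshev's inequality this fails with probability at most $b/\Lambda^2$.
- Every layer at stage $s$ has count in $[0.9a_s,1.1a_s]$, for all $s$. This follows from Chernoff's bound, as there are $O(\Lambda)$ such layers and each has mean at least $\ell^2$.
- Some final layer has count 1. Each has this count with probability at least $2e^{-2}$, independently.

Assume these events. At each stage, a replicate with deficit $r$ whose layer has count $M$ takes $\lfloor r/M\rfloor$ copies of the layer. It takes at most one copy at stage 0. After stage $s$ its deficit is below $1.1a_s$, so at the next stage it takes fewer than $(11/9)a_s/a_{s+1}$ copies. This means at most one copy at an upper stage and at most $R$ at a lower stage. The deficit after stage $S'$ is below $2.2\ell^2\le R$, and is filled with copies of a final layer of count 1.

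It remains to bound (2). Stages $s\le s_0$ involve no reuse. The other upper stages contribute at most

$$\frac{C}{\sqrt N}\sum_{s>s_0}ba_s2^{c_s}\le Cb\Lambda(2/3)^{s_0}\sum_{m\ge1}\big(\tfrac23\,2^{1/4}\big)^m=O(\Lambda^{-2}).$$

The lower stages and the chosen final layer contain $O(\Lambda a_S)$ draws. They contribute at most

$$C\Lambda^2(2/3)^S(2R+2)^{bR/2}\le C\Lambda^2\exp\{-0.4\Lambda/\ell^3+O(\Lambda/\ell^4)\}\to0.$$

*3. (Lower bound for many replicates.)* The matrix $\mathbf WA$ has rank at most $d$. So it suffices to show that $b=o(\sqrt N)$ independent $\mathsf{Mult}(N)$ vectors are linearly independent with probability tending to 1.

Let $\Gamma$ be the Gram matrix of these vectors after subtracting 1 from every entry. Its diagonal entries are Pearson statistics, with mean $N-1$ and variance at most $2N$. Its other entries have mean 0 and variance $N-1$. Thus

$$\mathbb E\|\Gamma/(N-1)-I\|_F^2=O(b^2/N)\to0.$$

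The centered vectors are therefore linearly independent with probability tending to 1. They are projections of the original vectors, so the same holds for those.

*4. (Lower bound for few replicates.)* Now write $\Lambda=\log N$, and let $1\le d\le(1-\eta)d^*$, so that $d\le\Lambda$. Call the first $\lfloor N/2\rfloor$ rows *early* and the others *late*. Let $\mathcal T$ be the set of $N\times b$ matrices of nonnegative integers such that

- every column sums to $N$;
- every row sums to at most $5\Lambda$;
- every column has at least $N/6$ zeros and at least $N/6$ ones in the late rows.

Under $\mathsf{Mult}(N)^{\otimes b}$ the set $\mathcal T$ has probability tending to 1. Indeed, a row sum is binomial with mean $b\le\Lambda$, so it exceeds $5\Lambda$ with probability at most $(e/5)^{5\Lambda}\le N^{-3}$. The numbers of late zeros and ones in a column have means $(1+o(1))N/(2e)$. Their variances are $O(N)$ by the Efron–Stein inequality, since changing one draw changes them by at most 2.

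It therefore suffices to show that, for any row law, the probability that *some* $A$ has $\mathbf WA\in\mathcal T$ tends to 0. We condition on the seed throughout.

Let $V$ be the span of the early rows, and let $K$ be the number of late rows outside $V$. Among any collection of vectors in $\mathbb R^d$, at most $d$ lie outside the span of the others. By exchangeability, a given late row is outside $V$ with probability at most $d/(\lfloor N/2\rfloor+1)$. Hence $\mathbb EK\le d$ and $\mathbb P\{K>\Lambda^2\}\le1/\Lambda$.

Condition on the early rows, and choose a basis of $V$ from among them. If $\mathbf WA\in\mathcal T$, then the entries of $\mathbf WA$ in the basis rows add up to at most $5\Lambda d$. Some column of $A$ therefore defines a linear functional $f$ on $V$ whose values on the basis are nonnegative integers with sum at most $5\Lambda d/b$. The functionals with this property form a set determined by the early rows, of size at most

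$$\binom{d+\lfloor5\Lambda d/b\rfloor}{d}\le(17\Lambda/b)^d.\tag{3}$$

Fix one such $f$. For each late row set $Z_i=f(W_i)$ if $W_i\in V$, and $Z_i=*$ otherwise. The $Z_i$ are i.i.d. Suppose that $K\le\Lambda^2$ and that $f$ arises from a column of a matrix in $\mathcal T$. Then at least $N/7$ of the $Z_i$ equal 0, and at least $N/7$ equal 1. Moreover, the rows outside $V$ contribute between 0 and $5\Lambda^3$ to the column sum. So the sum of the numerical $Z_i$ lies in an interval of length $5\Lambda^3$ determined by $f$ and the early rows.

Condition further on which $Z_i$ belong to $\{0,1\}$, say $m$ of them, and on the values of all the others. The number of ones is then binomial with $m$ trials. It must equal one of at most $5\Lambda^3+1$ specified integers $k$, each with $\min(k,m-k)\ge N/7$. Whatever the success probability, Stirling's formula bounds the chance of each such $k$ by

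$$\binom mk\Big(\frac km\Big)^k\Big(1-\frac km\Big)^{m-k}\le C\sqrt{\frac m{k(m-k)}}\le\frac C{\sqrt N}.$$

Sum over the functionals counted in (3). Since $\Lambda/b\to\infty$ and $d\le(1-\eta)d^*$, we obtain

$$\mathbb P\{\mathbf WA\in\mathcal T\text{ for some }A\}\le\frac1\Lambda+\frac{C\Lambda^3(17\Lambda/b)^d}{\sqrt N}\le\frac1\Lambda+N^{-\eta/2+o(1)}\to0.\qquad\square$$
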